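# Uniformly Fast Random Variate Generation for Distributions with a Tame Characteristic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a parametric family of distributions on the real line whose characteristic functions have a tame modulus and a tame phase. Tame means definable in $\mathbb R_{\mathrm{an,exp}}$, jointly in the frequency and the parameters. We prove that every such family has an exact single rejection generator whose expected number of operations, set-up included, is bounded over all parameters. Operations are counted in exact real arithmetic, with unit cost for sines, cosines and finitely many fixed tame functions, such as roots of equations derived from the characteristic function. No moment, integrability, shape or infinite divisibility condition is needed, and no oracle for the density is used. The proof replaces Zolotarev's integral by a signed two-dimensional representation and derives from it an envelope of uniformly bounded mass. The result covers stable and tempered stable laws of all indices, Ornstein–Uhlenbeck transitions built on them, and sums of arbitrarily many independent copies. It extends to integer-valued laws. The bound depends on the family and is not computed explicitly.

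**Key Words and Phrases:** random variate generation, characteristic function, single rejection, uniformly bounded complexity, tempered stable distribution, o-minimality

## 1 INTRODUCTION

Stable distributions, and most of the models built from them, are specified by a transform. The **exponentially tilted stable (ETS)** distribution, for example, has characteristic function

$$\varphi(t)=\exp\{\lambda^\alpha-(\lambda-it)^\alpha\},\qquad 0<\alpha<1,\ \lambda>0, \tag{1}$$

but in general no closed-form density. Tempering, subordination, summation and passage to an Ornstein–Uhlenbeck (OU) process act simply on such formulas. Since the parameters often change from one draw to the next, one wants an exact generator whose expected cost is bounded over the whole family.

The known generators rely on special identities. Zolotarev's integral [Zolotarev 1986] writes a stable density as the marginal of an elementary bivariate density, and it underlies the methods of Kanter [1975] and Chambers et al. [1976]. Devroye [2009] used it to obtain a uniformly fast ETS generator. Qu et al. [2021] simplified this to a two-dimensional **single rejection (SR)** scheme, which selects one of four envelopes and needs at most 4.2154 iterations on average. Grabchak [2026] used an integral of the same type for tempered stable laws of infinite variation.

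Another line of work starts from the characteristic function itself. Devroye [1981] bounded the density in terms of $\int|\varphi|$ and $\int|\varphi''|$, and Barabesi and Pratelli [2014, 2015] developed this approach further. Its complexity is governed by such integrals, and the density must still be evaluated. Devroye [1984, 1986a] gave exact methods for real characteristic functions that are convex on the half-line. Numerical inversion [Chen et al. 2012] applies widely but is approximate.

We show that a special identity is unnecessary. Suppose that

$$\varphi_\theta(t)=A(\theta,t)e^{i\Psi(\theta,t)},\qquad t>0,$$

with $A$ and $\Psi$ tame. For instance, they may be any formulas built from arithmetic, $\exp$, $\log$, $\arctan$ and trigonometric functions of bounded arguments. The phase $\Psi$ itself may be unbounded. Then the family has an exact generator of uniformly bounded expected cost (Theorem 3.5). The cost model, specified in Section 2.2, treats root finding as one operation but has no operation for integration. To our knowledge, no uniform bound of this generality has been available for distributions given by a transform.

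The difficulty is cancellation in the Fourier inversion integral. The density may be unbounded, oscillate infinitely often, spread over arbitrarily many scales, or coexist with an atom. We decompose it into a remainder of bounded absolute mass and finitely many explicit terms of order $1/|x-c|$. These terms need not be integrable individually. Positivity of the density shows that their sum is controlled, at each point, by a single one of them, and this gives the envelope.

Section 2 sets out the class of distributions, the rejection framework and two lemmas on integration. Section 3 constructs the generator and bounds its complexity. Section 4 treats integer-valued laws, Section 5 gives applications and comparisons, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 Tame Characteristic Functions

A *restricted analytic function* is the restriction to a closed cube of a function that is real analytic near that cube. A set or function is *tame* if it is first-order definable from real constants, $+$, $\times$, $<$, $\exp$ and restricted analytic functions. It is *globally subanalytic* if $\exp$ is not needed. A complex function is tame if its real and imaginary parts are. Tameness is always understood jointly in all variables and parameters.

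We use four known facts. For (T1) and (T2), see van den Dries and Miller [1994] and van den Dries [1998].

**(T1)** Compositions, derivatives, limits, suprema and inverses of tame functions are tame. So are definitions by finitely many tame cases.

**(T2)** Given finitely many tame functions of $(\theta,t)$ with $t\in\mathbb R$, and an integer $n$, one can cut the $t$-axis at a bounded number of points, tame in $\theta$, with the following effect. On each resulting open interval, the functions are $C^n$, and they and their first $n$ derivatives are monotone and of constant sign.

**(T3)** A tame function is given, on each of finitely many tame pieces, by an expression in arithmetic, $\exp$, $\log$ and restricted analytic functions [van den Dries et al. 1994].

**(T4)** Given finitely many globally subanalytic functions of $(w,z)\in\mathbb R^n\times\mathbb R$, there is a finite partition on each piece of which they take the form $a_i(w)|z-c(w)|^{r_i}u_i(w,z)$. Here $a_i$ and $c$ are globally subanalytic, the $r_i$ are rational constants, and the $u_i$ lie between two positive constants [Parusiński 1994; Lion and Rolin 1997].

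*Definition 2.1.* Let $\Theta$ be any subset of a Euclidean space. A family $(\mu_\theta)_{\theta\in\Theta}$ of probability measures on $\mathbb R$ has a *tame characteristic function* if there are tame real functions $A\ge0$ and $\Psi$ with

$$\varphi_\theta(t):=\int e^{itx}\mu_\theta(\mathrm dx)=A(\theta,t)e^{i\Psi(\theta,t)},\qquad \theta\in\Theta,\ t>0. \tag{2}$$

Tame complex functions are closed under arithmetic and principal logarithms. They are closed under exponentiation when the imaginary part of the exponent is bounded, and hence under powers with bounded real exponents. If $\varphi=Re^{\kappa}$ with $R$ and $\kappa$ tame, then (2) holds with $A=|R|e^{\operatorname{Re}\kappa}$ and $\Psi=\arg R+\operatorname{Im}\kappa$, however large $\operatorname{Im}\kappa$ is. In particular, (1) qualifies.

We usually suppress $\theta$. The letter $C$ and the word "bounded" refer to constants that depend only on the family. On an interval, $d(t)$ denotes the distance from $t$ to its complement.

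If $F$ is $C^2$ on an interval $J\ne\mathbb R$, with $0\le F\le1$ and with $F$ and $F'$ monotone, then

$$d\,|F'|\le1,\qquad \int_J d\,|F''|\,\mathrm dt\le3. \tag{3}$$

The first bound holds because $|F'|\ge|F'(t)|$ on one whole side of $t$. The second follows by integration by parts.

### 2.2 SR Scheme with a Deferred Decision

Real numbers are stored exactly. One *operation* is an arithmetic step, a comparison, a uniform draw, a sine or cosine, or an evaluation of one of finitely many tame functions fixed in advance for the family.

The tame functions that we need arise from $A$ and $\Psi$ by elementary operations, differentiation, taking limits and solving equations. Thus root finding has unit cost, as in generators that take a mode to be available. By (T3), each of these functions is a piecewise formula in $\exp$, $\log$ and fixed analytic functions on cubes. The model does not include numerical inversion: even the normal distribution function is not tame [van den Dries et al. 1997].

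Let $p\ge0$ have positive integral, and let $H\ge p$ be integrable. Suppose that, for a constant $K$, we have approximations $p_k$ such that

$$|p_k(x)-p(x)|\le Kk^{-4}H(x),\qquad p_k(x)\text{ costs at most }Kk^3\text{ operations}. \tag{4}$$

The following framework is a form of the series method [Devroye 1986b, Ch. IV].

---

**ALGORITHM 2.1:** SR Framework with a Deferred Decision

1. **repeat** {
2. &emsp;**sample** $Y$ with density $H/\int H$ and $V\sim\mathcal U[0,1]$; **set** $k=1$
3. &emsp;**while** $\big(|VH(Y)-p_k(Y)|\le Kk^{-4}H(Y)\big)$ **set** $k=2k$
4. &emsp;**if** $\big(VH(Y)<p_k(Y)\big)$ **break**
5. }
6. **return** $Y$

---

**Lemma 2.1.** *Algorithm 2.1 returns a variate with density $p/\int p$ after an expected $\int H/\int p$ iterations. The expected cost of lines 3 and 4 in one iteration is bounded in terms of $K$ alone.*

*Proof.* When line 3 stops, the test in line 4 is equivalent to $VH(Y)<p(Y)$, so the algorithm is ordinary rejection. Line 3 continues beyond level $k$ only if $|V-p(Y)/H(Y)|\le2Kk^{-4}$, which has probability at most $4Kk^{-4}$. The next level costs $O(Kk^3)$, and $k^3\cdot k^{-4}$ is summable over powers of two. □

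### 2.3 Integrals of Tame Functions

Primitives of tame functions need not be tame, but constant factors are harmless for our purposes. The next lemma is a version with parameters of asymptotic integration in Hardy fields of finite rank, and its proof adapts the idea of Rosenlicht [1983].

**Lemma 2.2.** *For every tame $f(\theta,t)\ge0$, there is a tame $g$ with $f\le g\le Cf$ such that $\int_a^b g\,\mathrm dt\in[0,\infty]$ is tame in $(\theta,a,b)$. In particular, where $0<\int g<\infty$, the density $g/\int g$ has a tame quantile function.*

*Proof.* We ignore tame sets that are finite for each $\theta$, and put $g=f$ on them and where $f=0$. Call a tame subset of $\{f>0\}$ *good* if some tame $G$ satisfies $f/C\le|G'|\le Cf$ on it. Finite unions of good sets are good. By (T2), we may construct $G$ separately on each of a bounded number of intervals on which all functions involved are smooth. It suffices to prove that $\{f>0\}$ is good, and then to take $g=C|G'|$.

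*Step 1: a rank bound.* By (T3), we may assume that $f$ is a single expression. Put $z_1=t$, and let $z_2,\dots,z_m$ be its subexpressions of the form $\exp(\cdot)$ or $\log(\cdot)$, inner ones first. Let $\mathcal F$ consist of the functions $\Phi(\theta,z_1,\dots,z_m)$ with $\Phi$ globally subanalytic. Then $f\in\mathcal F$.

The class $\mathcal F$ is closed under $\partial_t$. Indeed, $\Phi$ is $C^1$ on each cell of a finite decomposition, its gradient along the cells is globally subanalytic, and the curve $t\mapsto(\theta,z)$ stays locally in one cell. The chain rule gives $z_i'\in\mathcal F$ by induction on $i$, and then gives the claim.

Take $y_0,\dots,y_m\in\mathcal F$ and apply (T4) successively to $z_m,\dots,z_1$. On each of finitely many pieces, wherever no $y_i$ vanishes,

$$\log|y_i|=b_i(\theta)+\sum_{l=1}^m r_{il}w_l+O(1),$$

where the $w_l$ do not depend on $i$. The constant $(m+1)\times m$ matrix $(r_{il})$ has a nonzero left null vector. Hence, for each $\theta$, the vector $(\log|y_i|)_i$ lies in a bounded number of slabs

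$$\{v:|\langle\omega,v\rangle-b|\le C\}, \tag{5}$$

where $\omega$ ranges over a fixed finite set of nonzero vectors.

*Step 2: successive changes of scale.* Put $\tau_0=t$ and

$$h_j=\frac f{\tau_j'},\qquad y_j=-\frac f{h_j'},\qquad k_j=\frac{y_j'}{\tau_j'},\qquad \tau_{j+1}=\log|y_j|.$$

With the convention $1/0=0$, all the $y_j$ belong to $\mathcal F$. Wherever the denominators are nonzero,

$$(\log|h_j|)'=-\frac{\tau_j'}{y_j},\qquad \tau_{j+1}'=\frac{k_j\tau_j'}{y_j},\qquad (h_jy_j)'=(k_j-1)f. \tag{6}$$

A set is good if $\log|h_j|$ has bounded oscillation on each of its intervals: take $G=h_j(t_0)\tau_j$, with $t_0$ a tame choice of point in the interval.

Fix a small $\delta\le1/2$. Let $U_0=\{f>0\}$, and let $U_{j+1}$ be the part of $U_j$ where $h_j'\ne0$ and $|k_j-1|<\delta$. Then $U_j\setminus U_{j+1}$ is good, by the following three cases.

- Where $h_j'=0$, the criterion just stated applies.
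- Where $|k_j-1|\ge\delta$ and $|k_j|\le2$, take $G=h_jy_j$.
- On an interval where $|k_j|>2$, the function $\tau_j$ has a finite limit $\tau^*$ at the end where $|y_j|$ is smallest, and $|y_j|\ge2|\tau_j-\tau^*|$. Then $G=h_j(\tau_j-\tau^*)$ has $G'/f=1-(\tau_j-\tau^*)/y_j\in[1/2,3/2]$.

*Step 3: the set $U_{m+1}$ is good.* For $1\le j\le m$, the identity $h_j=h_{j-1}y_{j-1}/k_{j-1}$ and (6) give

$$\big[1+(1-1/k_{j-1})y_j\big](\log|h_j|)'=-(\log k_{j-1})'.$$

Where $|y_j|\le1/(4\delta)$, the bracket lies in $[1/2,3/2]$. The monotone function $\log|h_j|$ then has oscillation at most $2\log3$ on each interval, so this part is good.

On the remaining part, $|\tau_{j+1}'|\le6\delta|\tau_j'|$ for $1\le j\le m$. The vectors $\omega$ in (5) do not depend on $\delta$. For small $\delta$, the first nonzero coordinate of each $\omega$ therefore dominates, and

$$\big|\langle\omega,(\tau_1',\dots,\tau_{m+1}')\rangle\big|\ge|\tau_{m+1}'|/C>0.$$

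On an interval, the curve $(\tau_1,\dots,\tau_{m+1})$ thus crosses each slab at most once, and $\tau_{m+1}$ changes by at most $C$ during a crossing. So $\tau_{m+1}$ has bounded oscillation. So does $\log|h_m|$, because its derivative is $-\tau_{m+1}'/k_m$. □

The next lemma supplies (4). Using the phase as the variable of integration and then applying (T2) is the device of Basu et al. [2021].

**Lemma 2.3.** *Let $G$ be a tame complex function and $\Phi$ a tame real function. Whenever $M=\int|G|\,\mathrm dt<\infty$, the integral $\int Ge^{i\Phi}\mathrm dt$ can be computed with error at most $CMk^{-4}$ in at most $Ck^3$ operations, for every integer $k\ge1$.*

*Proof.* By splitting $G$ into four parts, we may assume $G\ge0$.

First let $\Phi=0$. We claim that $O(n)$ operations give error at most $CMn^{-2}$. Take $g$ from Lemma 2.2, with quantile function $T$. Then $\int G=(\int g)\int_0^1r$, where $r=(G/g)\circ T$ is tame and takes values in $[0,1]$.

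Cut $(0,1)$ by (T2). On a piece of length $L$, apply the midpoint rule with cell boundaries at distances $Lj^2/(2n^2)$, $0\le j\le n$, from either end. The two end cells contribute an error of at most $n^{-2}$. Every other cell has squared length at most $5d/n^2$ at each of its points, so it contributes at most $5n^{-2}\int_{\rm cell}d\,|r''|$. The claim follows from (3).

In general, cut the axis into intervals on which $\Phi$ is constant or strictly monotone. The first case has been treated. In the second, substituting $u=\Phi(t)$ gives $\int\gamma(u)e^{iu}\mathrm du$, with $\gamma\ge0$ tame and $\int\gamma\le M$. Cut again by (T2). Monotonicity gives $\gamma\le M/d$ and

$$\tfrac12 d(u)\,|\gamma^{(j)}(u)|\le\sup_{|v-u|\le d(u)/2}|\gamma^{(j-1)}(v)|.$$

Hence $|\gamma^{(j)}|\le CM/d^{j+1}$ for $j\le3$.

On the part where $d\ge k$, integrate by parts three times. The boundary terms are explicit. The remaining integral is at most $CMk^{-4}$ in modulus, since $\gamma'''$ is monotone.

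The rest consists of at most $2k$ intervals of length at most one. On such an interval, with left end $v$, the function $\gamma(u)e^{i(u-v)}$ is tame in $(\theta,v,u)$. Apply the claim to it with $n=k^2$ and multiply by $e^{iv}$. The errors add up to at most $CMk^{-4}$, and the cost is $O(k^3)$. □

## 3 SIMULATION SCHEME FOR TAME CHARACTERISTIC FUNCTIONS

Throughout this section, the family satisfies (2). We first state the scheme and then construct its ingredients.

---

**ALGORITHM 3.1:** SR Algorithm for $\mu_\theta$

1. **set** $A_\infty=\lim_{t\to\infty}A(t)$ and $c_\infty=\lim_{t\to\infty}\Psi'(t)$
2. **sample** $U\sim\mathcal U[0,1]$; **if** $(U<A_\infty)$ **return** $c_\infty$
3. **set** up the partition of Lemma 3.1 and the envelope $H$ of Proposition 3.4
4. **let** $p_k$ be given by (9), with its integrals computed by Lemma 2.3
5. **return** the output of Algorithm 2.1, drawing $Y$ by inversion

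---

### 3.1 Partition of the Frequency Axis

Where $\Psi''\ne0$, put $\ell=|\Psi''|^{-1/2}$. This is the length over which the phase is nearly linear.

**Lemma 3.1.** *The half-line $(0,\infty)$ can be cut at a bounded number of tame points into open intervals $J$ on which $A$ and $\Psi$ are $C^3$, $A$ and $A'$ are monotone, and $\Psi''$ has constant sign. Each $J$ is of one of two types.*

- ***Flat:*** *$|\Psi''|\le4/d^2$.*
- ***Curved:*** *$\Psi''\neq0$, $|\ell'|\le1/2$, $\ell|A'|\le1$ and $\int_J\ell|A''|\le3$. Each end $e$ is either* regular, *meaning that $A$ and $\Psi$ are $C^3$ near $e$ and $0<\ell(e)<|J|$, or* singular, *meaning that $\int\mathrm dt/\ell$ diverges at $e$ and that $\ell\to0$ there if $e$ is finite.*

*Proof.* By (T2), we obtain intervals $I$ with the stated smoothness and monotonicity, on each of which $\Psi''\equiv0$, or $|\ell'|>1/2$, or $|\ell'|\le1/2$. In the first case $I$ is flat. In the second, $\ell\ge d/2$, so $I$ is again flat.

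In the third case, let $d_I$ be the distance function of $I$. Then $J=\{\ell<d_I\}$ is an interval, possibly empty, and the remaining parts of $I$ are flat. The bounds on $A'$ and $A''$ in $J$ follow from (3) on $I$. An end that $J$ shares with $I$ is singular, because $\ell<d_I$. Any other end $e$ is regular unless $\ell(e)\ge|J|$. In that event $\ell\ge|J|/2$ on $J$, and we classify $J$ as flat. □

On a flat interval, let $c$ be the value of $\Psi'$ at the midpoint, or its limit at infinity if the interval is unbounded. This limit is finite because $|\Psi''|\le4/d^2$. Put

$$\psi(t)=\Psi(t)-ct,\qquad F(t)=\varphi(t)e^{-ict}=A(t)e^{i\psi(t)}.$$

On a curved interval, put

$$T_x=\{t\in J:\ \ell(t)|\Psi'(t)-x|\le1\}.$$

The next lemma says that a characteristic function must be small wherever its phase turns many times relative to a straight line. Its proof integrates $\varphi$ against a weight whose Fourier transform is uniformly bounded. The weight $|\Psi''|^{1/2}$ is the one used by Kenig et al. [1991].

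**Lemma 3.2.** *On a flat interval,*

$$\int_J\big(|F'|+d\,|F''|\big)\,\mathrm dt\le C. \tag{7}$$

*On a curved interval, $T_x$ is an interval with $\int_{T_x}\mathrm dt/\ell\le4$, and*

$$\int_J\frac A\ell\,\mathrm dt\le C. \tag{8}$$

*In particular, $A\to0$ at a singular end, and $T_x$ does not reach such an end.*

*Proof.* Let $J=(a,b)$ be flat. By symmetry it suffices to treat its left half, or all of it if $b=\infty$. With $s=t-a$, we have $|\psi''|\le4/s^2$ and $|\psi'|\le4/s$. Moreover, $\psi'$ has constant sign and $|\psi'|$ is nonincreasing.

Since $F(t)=\int e^{it(x-c)}\mu(\mathrm dx)$, on any compact subinterval we have

$$\int A|\psi'|\,\mathrm ds=\Big|\int F\psi'e^{-i\psi}\,\mathrm ds\Big|\le\sup_{\xi\in\mathbb R}\Big|\int e^{is\xi}\psi'e^{-i\psi}\,\mathrm ds\Big|.$$

Where $s\le1/|\xi|$, replacing $e^{is\xi}$ by $1$ changes the last integral by at most $4$ and leaves an integral of modulus at most $2$. Where $s\ge1/|\xi|$, one integration by parts bounds it by $8+|\xi|^{-1}\int(|\psi''|+\psi'^2)\le28$. Hence $\int A|\psi'|\le34$.

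Another integration by parts gives

$$\int sA|\psi''|\le4+\int|\psi'|\,(A+s|A'|)\le42.$$

Also $sA\psi'^2\le4A|\psi'|$ and $s|A'\psi'|\le4|A'|$. Together with (3) and

$$F''=(A''+2iA'\psi'+iA\psi''-A\psi'^2)e^{i\psi},$$

these bounds prove (7).

Now let $J$ be curved. The derivatives of $\Psi'\pm1/\ell$ have the sign of $\Psi''$, and their moduli lie between $\ell^{-2}/2$ and $3\ell^{-2}/2$. So $T_x$ is an interval. Put $\Phi=\Psi-tx$ and $v=\ell\Phi'$. Then $\ell v'=\ell'v\pm1$, which has modulus at least $1/2$ on $T_x=\{|v|\le1\}$. This gives $\int_{T_x}\mathrm dt/\ell\le4$.

Outside $T_x$, write $e^{-i\Phi}/\ell=v^{-1}\Phi'e^{-i\Phi}$. The function $1/v$ is at most one in modulus, and it has a bounded number of monotone pieces by (T2). Integration by parts shows that $|\int e^{-i\Phi}\mathrm dt/\ell|\le C$ over every compact subinterval of $J$, uniformly in $x$. On such a subinterval,

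$$\int\frac A\ell\,\mathrm dt=\int\frac{\varphi e^{-i\Psi}}\ell\,\mathrm dt=\int\mu(\mathrm dx)\int\frac{e^{-i\Phi}}\ell\,\mathrm dt\le C.$$

This proves (8). The last assertions follow because $A$ is monotone and $\int\mathrm dt/\ell$ diverges at a singular end. □

### 3.2 A Two-Dimensional Representation

The following result takes the place of Zolotarev's integral. On flat intervals, the calculation is that behind the classical asymptotic formula for the Fourier transform of a convex function; see Trigub and Belinsky [2004]. For qualitative results on Fourier transforms of subanalytic functions, see Cluckers et al. [2018].

**Proposition 3.3.** *We have $\mu=A_\infty\delta_{c_\infty}+p(x)\,\mathrm dx$, where $c_\infty$ is finite if $A_\infty>0$ and $p$ is continuous away from $c_\infty$. Outside a tame set of bounded cardinality,*

$$\pi p(x)=\operatorname{Im}\sum_j\frac{b_j(x)\,e^{-ia_j(x-c_j)}}{x-c_j}+\operatorname{Re}R(x), \tag{9}$$

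*with the following properties.*

**(a)** *The sum has at most one term for each finite end $a_j$ of each interval $J_j$ of the partition. The centre $c_j$ is tame. The coefficient $b_j$ has tame modulus and phase, and $|b_j|\le1$. There is a tame $r_j\in(0,|J_j|]$ such that $b_j=0$ for $|x-c_j|\le1/r_j$. Elsewhere $b_j$ is $C^1$, the function $|b_j'|$ is tame, and $\int|b_j'|\,\mathrm dx\le C$.*

**(b)** *The remainder $R$ is a sum of a bounded number of terms $G(x)e^{i\Phi(x)}$ and $\int G(x,t)e^{i\Phi(x,t)}\mathrm dt$, with $G$ tame and $\Phi$ tame and real. The sum of the corresponding quantities $|G(x)|$ and $\int|G(x,t)|\,\mathrm dt$ is at most a tame function $H_0(x)$ with $\int H_0\le C$.*

*Proof.* As a tempered distribution, $\pi\mu$ is the real part of the sum of the transforms $\int_J\varphi(t)e^{-itx}\mathrm dt$. We treat the intervals one at a time. The *mass* of a remainder term means the integral of $|G|$ over all its variables.

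*Flat intervals.* Let $J=(a,b)$ be bounded, and put $\xi=x-c$ and $h=1/|\xi|$. If $h\ge|J|/2$, assign the whole integral to $R$. This contributes mass at most $4$.

If $h<|J|/2$, put $W(t)=\int_a^te^{-iu\xi}\mathrm du$. Then

$$\int_a^{a+h}Fe^{-it\xi}\,\mathrm dt=F(a+h)W(a+h)-\int_a^{a+h}F'W\,\mathrm dt,$$

$$\int_{a+h}^{b-h}Fe^{-it\xi}\,\mathrm dt=\Big[\Big(\frac{F'}{\xi^2}-\frac F{i\xi}\Big)e^{-it\xi}\Big]_{a+h}^{b-h}-\frac1{\xi^2}\int_{a+h}^{b-h}F''e^{-it\xi}\,\mathrm dt.$$

Treat $(b-h,b)$ symmetrically. The terms containing $F$ itself add up to

$$\frac{F(a+h)e^{-ia\xi}-F(b-h)e^{-ib\xi}}{i\xi}.$$

They give two terms of the sum in (9), with $c_j=c$ and $r_j=|J|/2$. Property (a) follows from (7).

The other terms go into $R$. They have the form required in (b), since $We^{ia\xi}$ is tame on $(a,a+h)$. Their masses are as follows.

- Since $|W|\le t-a$ and $t<a+h$ means $|\xi|<1/(t-a)$, the integral of $F'W$ has mass at most $2\int|F'|$.
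- The substitution $t=a+1/|\xi|$ shows that $F'(a+h)/\xi^2$ has mass at most $2\int|F'|$.
- The integral containing $F''$ has mass at most $2\int d\,|F''|$.

The terms at $b$ are symmetric, and all these masses are bounded by (7).

If $b=\infty$, the same formula holds for $\xi\ne0$ with the terms at $b$ omitted. To see this, fix $a'>a$. The second distributional derivative of $F\mathbf 1_{(a',\infty)}$ consists of boundary terms at $a'$ and the integrable function $F''$. Dividing its transform by $-\xi^2$ identifies the transform of $F\mathbf 1_J$ as a continuous function on $\xi\ne0$. The resulting formula is valid for every $a'$, so we may take $a'=a+h$.

*Curved intervals.* Put $\Phi=\Psi-tx$ and $\eta=\Psi'-x$. Assign the integral over $T_x$ to $R$. Its mass is $2\int A/\ell$.

On the at most two intervals of $J\setminus T_x$, put $q_0=A/\eta$ and $q_1=q_0'/\eta$. Then

$$\int Ae^{i\Phi}\,\mathrm dt=\big[(q_1-iq_0)e^{i\Phi}\big]-\int q_1'e^{i\Phi}\,\mathrm dt, \tag{10}$$

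where

$$q_1=\frac{A'}{\eta^2}-\frac{A\Psi''}{\eta^3},\qquad q_1'=\frac{A''}{\eta^2}-\frac{3A'\Psi''+A\Psi'''}{\eta^3}+\frac{3A\Psi''^2}{\eta^4}.$$

We have $|\Psi'''|\le\ell^{-3}$. Integrating in $x$ over $|\eta|>1/\ell$ shows that the last integral in (10) has mass at most

$$\int_J\big(2\ell|A''|+3|A'|+3A/\ell\big)\,\mathrm dt\le C.$$

There are three kinds of boundary term.

- At an endpoint $t$ of $T_x$ inside $J$, we have $|q_0|+|q_1|\le2A\ell+\ell^2|A'|$. Here $x=\Psi'(t)\pm1/\ell(t)$, so $|\mathrm dx|\le\frac32\ell^{-2}\mathrm dt$. By (8), these terms have bounded mass.
- At a regular end $e$, a boundary term occurs when $|x-\Psi'(e)|>1/\ell(e)$; we exclude the two values of $x$ that give equality. The part containing $q_1$ has mass at most $2\ell|A'|+A\le3$. The part containing $q_0$ is a term of the sum in (9), with $c_j=\Psi'(e)$, $r_j=\ell(e)$ and constant coefficient $\pm\varphi(e)e^{-ic_je}$.
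- At a singular end, the boundary term vanishes. At a finite end, $|q_0|+|q_1|\le3\ell\to0$. At infinity, for $x\ne c_\infty$, the function $|\eta|$ is bounded below, and $|q_0|+|q_1|\le2A/|\eta|+|A'|/\eta^2\to0$.

On an unbounded curved interval, $q_0\to0$ locally uniformly in $x\ne c_\infty$, and $q_0$ has a bounded number of monotone pieces. One integration by parts shows that the improper integral converges locally uniformly. It is therefore continuous and equals the distributional transform away from $c_\infty$.

*Conclusion.* Lemma 2.2 replaces each $\int|G|\,\mathrm dt$ by a comparable tame function, which gives $H_0$. The set where $H_0=\infty$ is tame and null, so it has bounded cardinality.

We have shown that $\mu$ has a continuous density away from $c_\infty$. The mass at a point $c$ is $\lim_{T\to\infty}T^{-1}\int_0^T\varphi(t)e^{-ict}\mathrm dt$. If the last interval is curved, then $A_\infty=0$ and there is no atom. If it is flat, then $c_\infty$ is finite and $F$ has a limit at infinity by (7). This limit is the mass at $c_\infty$, and its modulus is $A_\infty$. □

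### 3.3 The Envelope

Taking absolute values term by term in (9) would give a nonintegrable bound. We use $p\ge0$ instead, together with the Turán–Nazarov inequality [Nazarov 1994]. If $P$ is a linear combination of $n$ exponentials $e^{i\omega y}$ with real frequencies, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|P|\le(C_0|I|/|E|)^{n-1}\sup_E|P|$$

with an absolute constant $C_0$. Taking for $E$ the set where $|P|$ is at most twice its average gives

$$\sup_I|P|\le\frac{2(2C_0)^{n-1}}{|I|}\int_I|P|. \tag{11}$$

**Proposition 3.4.** *There is a function $H$ with $\int H\le C$ such that $H\ge\max(p,H_0)$ outside a tame set of bounded cardinality. Once a bounded number of sines and cosines of tame functions of $\theta$ are appended to the parameters, $H$ is tame, and so is the quantile function of $H/\int H$ when $\int H>0$.*

*Proof.* Let $\mathcal C$ consist of $0$, the centres $c_j$, and $c_\infty$ if it is finite. For $x\notin\mathcal C$, let $c$ be a nearest point of $\mathcal C$, and put

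$$\rho=\rho(x)=|x-c|,\qquad B_x=[x-\rho/2,\ x+\rho/2],\qquad \delta_j=|c_j-c|.$$

If $y\in B_x$, then $|x-y|\le\rho(y)$ and $\rho(x)\ge2\rho(y)/3$. Hence, for every $y$,

$$\int\mathbf 1\{y\in B_x\}\frac{\mathrm dx}{\rho(x)}\le3. \tag{12}$$

Write $N(x)$ for any nonnegative tame function with $\int N\,\mathrm dx/\rho\le C$, and call a quantity *negligible* if it is bounded by such a function. The following are negligible:

- $\mathbf 1\{y_0\in B_x\}$ for a tame point $y_0$, by (12);
- $\int_{B_x}f$ for a tame $f\ge0$ with $\int f\le C$, by (12) and Lemma 2.2;
- $\min\{\sigma\rho,1/(\sigma\rho)\}$ for a tame $\sigma(\theta)\in[0,\infty]$, by direct integration.

*Step 1: freezing the coefficients.* For $y\in B_x$, we have $|y-c_j|\ge\max(\rho/2,\delta_j/4)$. Therefore

$$\Big|\frac{y-c}{y-c_j}-\mathbf 1\{\delta_j<\rho\}\Big|\le6\min\Big\{\frac{\delta_j}\rho,\frac\rho{\delta_j}\Big\}.$$

Also,

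$$|b_j(y)-b_j(x)|\le\int_{B_x}|b_j'|+\sum_\pm\mathbf 1\{c_j\pm1/r_j\in B_x\}.$$

Both right-hand sides are negligible. Define

$$Q(y)=\pi(y-c)p(y),\qquad P(y)=\operatorname{Im}\sum_{j:\,\delta_j<\rho}b_j(x)e^{-ia_j(y-c_j)}.$$

By (9), for all nonexceptional $y\in B_x$,

$$|Q(y)-P(y)|\le N(x)+2\rho H_0(y). \tag{13}$$

Let $w$ be the symmetric triangular probability density on $B_x$. Since $w\le2/\rho$, the integral $\int w|Q-P|$ is negligible.

*Step 2: the average of $P$ reduces to one term.* We have

$$\int wP=\operatorname{Im}\sum_{j:\,\delta_j<\rho}b_j(x)\,e^{-ia_j(x-c_j)}\Big(\frac{\sin(a_j\rho/4)}{a_j\rho/4}\Big)^2.$$

Here $|x-c_j|<2\rho$. So the factor multiplying $b_j(x)$ differs from $\mathbf 1\{a_j\rho\le1\}$ by at most $C\min\{a_j\rho,1/(a_j\rho)\}$, which is negligible.

If $b_j(x)\ne0$ in this sum, then $r_j\rho>1/2$. The terms with $r_j\rho\le2$ are therefore negligible too.

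Each remaining term satisfies $a_j\le1/\rho$ and $|J_j|\ge r_j>2/\rho$. Since $J_j\subset(0,\infty)$, the point $a_j$ must be its left end, and $J_j$ must contain $2/\rho$. The intervals are disjoint, so *at most one term remains*. Let $D(x)$ be $\operatorname{Im}b_j(x)$ for that term, and zero if there is none. We have shown that

$$\Big|\int wQ-D(x)\Big|\le N(x). \tag{14}$$

*Step 3: positivity.* Since $p\ge0$ and $c\notin B_x$, the function $Q$ does not change sign on $B_x$. Thus $\int w|Q|=|\int wQ|$, and (13) and (14) give $\int w|P|\le|D(x)|+N(x)$.

The function $P$ is an exponential sum with a bounded number of real frequencies, and $w\ge1/\rho$ on the middle half of $B_x$. Hence (11) gives $|P(x)|\le C|D(x)|+N(x)$. Applying (13) at $y=x$, we obtain

$$p(x)\le H_0(x)+\frac{C|D(x)|+N(x)}{\rho(x)}. \tag{15}$$

In the other direction, (14) gives $|D(x)|\le3\pi\mu(B_x)+N(x)$. By (12),

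$$\int|D(x)|\frac{\mathrm dx}{\rho(x)}\le C. \tag{16}$$

*Step 4: a tame majorant of $|D|$.* We can write $D=\beta\sin\chi$ with $\beta\ge0$ and $\chi$ tame. Cut the $x$-axis by (T2). On an interval where $\chi$ is constant, append $\sin\chi$ to the parameters and put $D^*=|D|$.

On any other interval, the substitution $u=\chi(x)$ turns its contribution to (16) into $\int\gamma(u)|\sin u|\,\mathrm du$. Here $\gamma=\beta/(\rho|\chi'|)$, which we may assume monotone. If $\gamma\equiv0$, put $D^*=0$. Otherwise, the end $u_0$ at which $\gamma$ is largest is finite, by (16). Put $D^*=|D|$ where $|\chi-u_0|\le\pi$, and $D^*=\beta$ elsewhere. This function is tame once $\sin u_0$ and $\cos u_0$ are appended to the parameters.

Divide the $u$-interval into consecutive blocks of length $\pi$, starting at $u_0$. By monotonicity, the integral of $\gamma$ over any block after the first is at most $\pi/2$ times the integral of $\gamma|\sin|$ over the preceding block. So (16) also holds for $D^*$.

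Replace $|D|$ by $D^*$ in (15) and apply Lemma 2.2 to the right-hand side. This gives $H$. □

### 3.4 Complexity

**Theorem 3.5.** *Let $(\mu_\theta)_{\theta\in\Theta}$ have a tame characteristic function. Then Algorithm 3.1 returns a variate with distribution exactly $\mu_\theta$. In the model of Section 2.2,*

$$\sup_{\theta\in\Theta}\ \mathbb E_\theta[\text{number of operations, including set-up}]<\infty.$$

*Proof.* Lines 1 to 3 use a bounded number of operations. By Proposition 3.3, line 2 produces the atom with the correct probability. Suppose that $A_\infty<1$, so that $\int p=1-A_\infty>0$.

Formula (9) contains a bounded number of explicit terms and integrals. Lemma 2.3 and the bound $H_0\le H$ give (4) for almost every $x$, with $K$ independent of $\theta$. A proposal requires one uniform draw and one evaluation of a tame quantile function. By Lemma 2.1, line 5 returns a variate with density $p/(1-A_\infty)$, and each iteration has bounded expected cost. This proves exactness.

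The loop is entered with probability $1-A_\infty$. The unconditional expected number of iterations is therefore

$$(1-A_\infty)\cdot\frac{\int H}{1-A_\infty}=\int H\le C.$$

Wald's identity completes the proof. □

## 4 SIMULATION FOR INTEGER-VALUED DISTRIBUTIONS

The characteristic function of an integer-valued variable is periodic, so we assume tameness on half a period only. In this section, rounding to the nearest integer also counts as one operation.

**Theorem 4.1.** *Let $(\mu_\theta)$ be distributions on $\mathbb Z$ that satisfy (2) for $0<t<\pi$, with $A$ and $\Psi$ tame. Then they have an exact generator whose expected number of operations, including set-up, is uniformly bounded.*

*Proof.* Let $X\sim\mu_\theta$, and let $Z$ be independent with density $\sin^2(\pi y)/(\pi y)^2$. The characteristic function of $X+Z$ is $\varphi(t)(1-|t|/2\pi)_+$. It satisfies Definition 2.1, since $\varphi(t)=\overline{\varphi(2\pi-t)}$. The continuous density $p$ of $X+Z$ satisfies $p(n)=\mathbb P(X=n)$ at every integer $n$.

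Take $H$ from Proposition 3.4 for $X+Z$. Put $H_1=\min(1,H)$, and $H_1=1$ at the exceptional points. Then $p(n)\le H_1(n)$. We can compute $p(n)$ within $Ck^{-4}H_1(n)$ in $Ck^3$ operations. Where $H_1(n)<1$, we use (9). Elsewhere we apply Lemma 2.3 to

$$p(n)=\frac1\pi\operatorname{Re}\int_0^\pi\varphi(t)e^{-int}\,\mathrm dt.$$

By (T2), $H_1$ has bounded total variation. The tame function $H_2(y)=\sup_{|x-y|\le1/2}H_1(x)$ has integral at most $\int H_1$ plus that variation. Let $H_3$ be the majorant of $H_2$ given by Lemma 2.2.

Apply Algorithm 2.1 to the density $y\mapsto p(\operatorname{round}(y))$ with envelope $H_3$, and round the output. Lemma 2.1 gives both assertions. □

## 5 APPLICATIONS AND COMPARISON

To apply the theorems, one only has to inspect a formula.

**Corollary 5.1.** *In the model above, each of the following families has an exact generator whose expected cost is bounded jointly over all the listed parameters.*

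**(i) Lévy increments.** *The laws with characteristic function $e^{T\kappa_\theta(t)}$, $T>0$, for any tame family of Lévy exponents $\kappa_\theta$. An example is the two-sided tempered stable exponent*

$$\kappa(t)=ibt-\tfrac12\sigma^2t^2+\sum_\pm c_\pm\Gamma(-\alpha_\pm)\big[(\lambda_\pm\mp it)^{\alpha_\pm}-\lambda_\pm^{\alpha_\pm}\big], \tag{17}$$

*with $b\in\mathbb R$, $\sigma,c_\pm,\lambda_\pm\ge0$ and $\alpha_\pm\in(0,2)\setminus\{1\}$, together with its logarithmic form at index one.*

**(ii) OU transitions.** *The transition laws, over any time step and at any mean-reversion rate, of OU processes whose stationary laws have a tame exponent, and of OU processes driven by a Lévy process with exponent (17).*

**(iii) Sums.** *The sum of $n$ independent copies from any family covered by Theorem 3.5 or Theorem 4.1, uniformly in $n$ and $\theta$.*

**(iv) Rational transforms.** *All distributions whose characteristic function is rational of degree at most a fixed number.*

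*Proof.* For (i), treat $T$ as a parameter. The coefficient $\Gamma(-\alpha)$ is tame because $1/\Gamma$ is entire and $\alpha$ is bounded. For (iii), use $A^n$ and $n\Psi$; Definition 2.1 permits restricting a parameter to the integers. For (iv), take the coefficients as parameters.

For (ii), let $\gamma$ be the mean-reversion rate, $T$ the time step, and $q=e^{-\gamma T}$. If $\kappa$ is the stationary exponent, the innovation has the tame exponent $\kappa(t)-\kappa(qt)$. If $\kappa$ is the driving exponent, the innovation has exponent $\gamma^{-1}\int_{qt}^t\kappa(s)\,\mathrm ds/s$. The untempered terms of (17) integrate in closed form. For the tempered terms, it suffices to show that

$$L(\alpha,z)=\int_0^z\big((1-is)^\alpha-1\big)\frac{\mathrm ds}s$$

is tame for $0\le\alpha\le2$ and $z\ge0$. It is analytic near $[0,2]^2$. For $z\ge2$, expand $(1-is)^\alpha=(-is)^\alpha(1+i/s)^\alpha$ and integrate termwise. The first three terms have elementary primitives. The rest has a primitive equal to $z^\alpha$ times a function of $(\alpha,1/z)$ that is analytic near $[0,2]\times[0,1/2]$. □

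For comparison, the envelope of Devroye [1981] has mass

$$\frac2\pi\Big(\int|\varphi|\int|\varphi''|\Big)^{1/2}.$$

For the ETS family (1) with $\alpha$ fixed, this tends to infinity as $\lambda\to0$, by Fatou's lemma. Theorem 3.5 gives one bound covering this limit, the limits $\alpha\to0$, $\alpha\to1$ and $\lambda\to\infty$, and all their combinations.

For the ETS family alone, the algorithm of Qu et al. [2021] is much simpler, needs no root finding and has a small explicit constant. It remains the practical choice. The contribution of Theorem 3.5 is that uniformly bounded complexity follows from the form of the characteristic function. We have not implemented the general scheme and make no claim about its running time in floating-point arithmetic.

## 6 CONCLUSION

Every univariate family whose characteristic function has a tame modulus and phase can be sampled exactly by single rejection at uniformly bounded expected cost, when sines, cosines and fixed tame functions count as single operations. The same holds for integer-valued families that are tame on half a period. Two facts drive the proof. A probability measure has mass one, which limits how often the phase can turn while the modulus is large. Its density is nonnegative, which reduces the nonintegrable boundary terms to a single term.

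The argument does not cover multivariate characteristic functions, or moduli that oscillate infinitely often, such as $|\sin t/t|$. These cases, and explicit constants for particular families, remain to be studied.
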